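# Exact Penalization with $n$ Objectives Characterizes Error Bounds for $C^2$ Inequality Constraints in $\mathbb R^n$, but Not for Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local error bound for the constraints makes the penalty function of every locally Lipschitz multiobjective problem exact. We study the converse for $C^2$ objectives. For $C^2$ equality and inequality constraints in $\mathbb R^n$, the error bound with order 1 holds at a point if and only if the penalty with order 1 is exact there for every $C^2$ problem with $n$ objectives that has this point as a local weak efficient solution. For $n\ge2$, $n-1$ objectives are not enough, even for one quadratic inequality. For convex $C^2$ inequalities and affine equalities, one objective is enough. For equilibrium constraints with an arbitrary closed graph and for every order, we give a condition on the constraints alone that is necessary and sufficient for exactness in all $C^2$ problems with $p\ge n+1$ objectives. The number $n+1$ cannot be lowered in general. Polynomial examples with complementarity and semidefinite constraints show that this condition is strictly weaker than the error bound.

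## 1. Introduction

We consider the multiobjective optimization problem with equilibrium constraints

$$
\text{(MOPEC)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad 0\in q(x)+Q(x),\quad x\in\Theta. \tag{1}
$$

Here $f:\mathbb R^n\to\mathbb R^p$ is locally Lipschitz, the vector-valued maps $g,h,q$ are continuously differentiable, the set-valued map $Q$ has a closed graph, and $\Theta\subset\mathbb R^n$ is closed. The feasible set is denoted by $S$. A point $\hat x\in S$ is a *local weak efficient solution* if no $x\in S$ near $\hat x$ satisfies $f_i(x)<f_i(\hat x)$ for all $i$.

In scalar optimization, exactness of the classical penalty function is equivalent to a calmness condition that involves both the objective and the constraints [1–3]. Zhu and Li [4] extended this equivalence to (MOPEC) and to penalties of any order $\sigma>0$. They derived M-stationarity from calmness with order 1, and they showed that calmness follows from a local error bound, which involves the constraints only. They also observed that the error bound does not distinguish between $p=1$ and $p>1$, and left open how the two cases differ for calmness.

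This raises a basic question: what is the weakest condition on the constraints that guarantees exact penalization, and how does it depend on $p$? If all Lipschitz objectives are admitted, the answer is the error bound, as the objective $-d(\cdot,S)$ shows. For smooth objectives this argument is not available, and its conclusion can fail. The constraint $x_1^2-x_2^2\le0$ has no error bound with order 1 at the origin, yet its penalty is exact there for every scalar $C^2$ objective that is locally minimized at the origin.

For the existence of multipliers the corresponding question is settled. Gould and Tolle [5] identified the weakest constraint qualification for scalar problems, and Haeser and Ramos [6] and Stein and Volk [7] did so for multiobjective problems. For exact penalization, the literature provides sufficient conditions and criteria for one fixed objective; see [8]. For differentiable convex inequalities, Li [9] characterized the error bound by the Abadie condition at all nearby points. We know of no earlier result that recovers the error bound from exactness for $C^2$ objectives at a single point.

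Call a constraint system *$p$-calm* at $\hat x$ if the penalty is exact at $\hat x$ for every $C^2$ map $f:\mathbb R^n\to\mathbb R^p$ having $\hat x$ as a local weak efficient solution. We prove the following.

1. For $C^2$ equality and inequality constraints and order 1, $n$-calmness is equivalent to the local error bound. If the inequalities are convex and the equalities affine, so is 1-calmness (Theorem 6).
2. For each $1\le p<n$, a single quadratic inequality is $p$-calm but not $(p+1)$-calm with order 1 (Theorem 9).
3. For every system (1) and every order, $(n+1)$-calmness implies $p$-calmness for all $p$, and it is equivalent to an explicit *flag error bound* (Theorem 12). The number $n+1$ is optimal in general (Example 14).
4. There are polynomial systems with one complementarity constraint, or one $2\times2$ semidefinite constraint, that are $p$-calm with order 1 for all $p$ but have no error bound with order 1 (Theorems 18 and 19).

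Some ingredients have known sources. Lemma 7 begins with the variational argument that is standard for error bounds; see [10–12]. Flags of sequences are the higher-order tangents used in [13]. The bounds on $p$ resemble the Bröcker–Scheiderer bound on the number of inequalities describing a basic open semialgebraic set [14], although that theorem is not used.

Section 2 contains definitions and two elementary lemmas. Section 3 proves the characterizations and their sharpness. Section 4 treats complementarity and semidefinite constraints.

## 2. Notations and Preliminaries

Norms are Euclidean unless indicated otherwise, and $\mathbb B(x,t)$ is an open ball. For positive sequences, $\alpha_j\ll\beta_j$ means $\alpha_j/\beta_j\to0$. We often omit the index $j$. The constants in $O(\cdot)$ and the constants denoted by $C$ do not depend on $j$ or on the variable point.

The residual of the constraint system is

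$$
R(x):=\|g_+(x)\|+\|h(x)\|+d\big((x,-q(x)),\operatorname{gph}Q\big), \tag{2}
$$

so that $S=\{x\in\Theta\mid R(x)=0\}$.

**Definition 1.** Let $\hat x\in S$ and $\sigma>0$.

(i) If $\hat x$ is a local weak efficient solution, (MOPEC) is *calm with order $\sigma$* at $\hat x$ if, for some $M>0$,

$$
\max_i\big(f_i(x)-f_i(\hat x)\big)+MR(x)^\sigma\ge0\quad\text{for all }x\in\Theta\text{ near }\hat x. \tag{3}
$$

(ii) The constraint system has a *local error bound with order $\sigma$* at $\hat x$ if, for some $M>0$, $d(x,S)\le MR(x)^\sigma$ for all $x\in\Theta$ near $\hat x$.

Condition (3) says that $\hat x$ is a local weak efficient solution of the penalty problem of minimizing $f+MR^\sigma(1,\dots,1)$ over $\Theta$. By [4, Theorem 13], this is equivalent to the definition of calmness through perturbations given there.

**Proposition 2** (see [4, Theorems 10 and 15]). *Let $\hat x$ be a local weak efficient solution. A local error bound with order $\sigma$ at $\hat x$ implies calmness with order $\sigma$ at $\hat x$. Calmness with order 1 implies that $\hat x$ is M-stationary: there are $\lambda\ge0$ with $\sum\lambda_i=1$, $\beta\ge0$ with $\langle\beta,g(\hat x)\rangle=0$, and vectors $\eta,y^*$ such that*

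$$
0\in\partial\langle\lambda,f\rangle(\hat x)+\nabla g(\hat x)^T\beta+\nabla h(\hat x)^T\eta+\nabla q(\hat x)^Ty^*+D^*Q(\hat x,-q(\hat x))(y^*)+N(\Theta,\hat x),
$$

*where $\partial$, $D^*$ and $N$ are the limiting subdifferential, coderivative and normal cone.*

**Definition 3.** The constraint system is *$p$-calm with order $\sigma$* at $\hat x\in S$ if (3) holds, with $M$ and the neighborhood depending on $f$, for every $C^2$ map $f:\mathbb R^n\to\mathbb R^p$ having $\hat x$ as a local weak efficient solution.

Repeating a component shows that $(p+1)$-calmness implies $p$-calmness.

From now on we normalize $\hat x=0$ and $f(0)=0$, and write $\{f<0\}$ for the set where all components of $f$ are negative. Then $0$ is a local weak efficient solution exactly when $\{f<0\}$ contains no feasible point near $0$. In that case, calmness fails exactly when there are $x_j\in\Theta\setminus S$, $x_j\to0$, such that $x_j\in\{f<0\}$ and

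$$
R(x_j)^\sigma\ll\min_i\big(-f_i(x_j)\big). \tag{4}
$$

Objectives will be assembled from pieces at different scales. Let $t_j:=\|x_j\|>0$ satisfy $t_{j+1}\le t_j/3$, which can be arranged by passing to a subsequence of any nonzero null sequence. Put

$$
B_j:=\mathbb B(x_j,t_j/4),\qquad B_j':=\mathbb B(x_j,t_j/2).
$$

The balls $B_j'$ are pairwise disjoint. A sequence of functions $\varphi_j\in C^2(B_j')$ is called *negligible* if

$$
\sup_{B_j'}\big(t_j^{-2}|\varphi_j|+t_j^{-1}\|\nabla\varphi_j\|+\|\nabla^2\varphi_j\|\big)\longrightarrow0.
$$

**Lemma 4.** *For every negligible sequence $(\varphi_j)$ there are $\varphi,\tilde\varphi\in C^2(\mathbb R^n)$, vanishing at $0$, such that*

(i) *$\varphi=\varphi_j$ on $B_j$ for all $j$;*

(ii) *$\tilde\varphi(x_j)=\varphi_j(x_j)$ for all $j$, and $\tilde\varphi(x)>0$ only if $x\in B_j$ and $\varphi_j(x)>0$ for some $j$.*

*Proof.* Take $\sum_j\chi((x-x_j)/t_j)\varphi_j(x)$ with a smooth cutoff $\chi\ge0$. For (i), let $\chi$ be supported in $\mathbb B(0,1/2)$ and equal to 1 on $\mathbb B(0,1/4)$. For (ii), let $\chi$ be supported in $\mathbb B(0,1/4)$ with $\chi(0)=1$. The sum is $C^2$ away from $0$. Its value, gradient and Hessian are $o(\|x\|^2)$, $o(\|x\|)$ and $o(1)$, so it is also $C^2$ at $0$. ∎

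The next lemma is a minimum principle for several functions.

**Lemma 5.** *Let $B=\mathbb B(a,\rho)\subset\mathbb R^d$ and $p\le d$. Suppose that $f_1,\dots,f_p$ have $L$-Lipschitz gradients on $\overline B$, where $L>0$, and that $\max_if_i\ge0$ on the boundary of $B$. Then*

$$
\max_if_i(x)\ge-L\big(\rho^2-\|x-a\|^2\big)\quad\text{for all }x\in B.
$$

*Proof.* The functions $F_i:=f_i+L(\rho^2-\|\cdot-a\|^2)$ are strictly concave. If the minimum of $\max_iF_i$ over $\overline B$ were negative, it would be attained at an interior point $x^*$. Since $p\le d$, some $v\ne0$ satisfies $\langle\nabla F_i(x^*),v\rangle\le0$ for all $i$. Strict concavity gives $F_i(x^*+\varepsilon v)<F_i(x^*)$ for all $i$ and small $\varepsilon>0$, a contradiction. ∎

Finally, every Euclidean space of dimension $d\ge0$ contains vectors $v_0,\dots,v_d$ such that

$$
\max_i\langle v_i,w\rangle\ge\|w\|\quad\text{for all }w. \tag{5}
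$$

One may take the vertices of a simplex containing the unit ball.

## 3. Exact Penalization, Error Bounds, and the Number of Objectives

### 3.1. Smooth Constraint Systems

In this subsection we assume:

**(A)** *The maps $g,h,q$ are $C^2$ near $\hat x$, and $\operatorname{gph}Q$ and $\Theta$ are convex polyhedra.*

This covers all finite systems of $C^2$ equalities and inequalities.

**Theorem 6.** *Under (A), the following assertions are equivalent.*

(i) *The constraint system has a local error bound with order 1 at $\hat x$.*

(ii) *There is a neighborhood $V$ of $\hat x$ such that, for every $p$ and every locally Lipschitz $f$, (MOPEC) is calm with order 1 at each local weak efficient solution in $V$.*

(iii) *The constraint system is $n$-calm with order 1 at $\hat x$.*

*If the components of $g$ are convex and $h,q$ are affine, these assertions are also equivalent to:*

(iv) *The constraint system is 1-calm with order 1 at $\hat x$.*

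We first rewrite the system. Near $0$, the set $S$ is given by $C^2$ inequalities $\gamma_i(x)\le0$, $1\le i\le N$, with $\gamma_i(0)=0$. They are the active members of the following list: the components of $g$ and $\pm h$, the affine inequalities of $\Theta$, and the affine inequalities of $\operatorname{gph}Q$ evaluated at $(x,-q(x))$. Put

$$
r(x):=\max\{0,\gamma_1(x),\dots,\gamma_N(x)\}.
$$

By Hoffman's bound [15], $r$ and $R$ are comparable on $\Theta$ near $0$. Moreover, the projection $x'$ of any $x$ near $0$ onto $\Theta$ satisfies $\|x-x'\|+R(x')\le Cr(x)$. Hence, for order 1, we may replace $R$ by $r$ and $\Theta$ by $\mathbb R^n$ in Definition 1 and in (4).

The first lemma extracts a single degenerate inequality from a failure of the error bound.

**Lemma 7.** *Suppose that (A) holds and assertion (i) of Theorem 6 fails. Then there are a $C^2$ function $G$ near $0$ and points $x_j\to0$ such that*

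$$
G(0)=0,\qquad\nabla G(0)=0,\qquad G\le0\text{ on }S\text{ near }0,\qquad G(x_j)\ge r(x_j)>0. \tag{6}
$$

*If the $\gamma_i$ are convex, $G$ can be chosen convex.*

*Proof.* Choose $x_j'\to0$ with $j^2r(x_j')<d(x_j',S)$. Let $x_j$ minimize $r(x)+\|x-x_j'\|/j$ over a fixed small closed ball about $0$. Then

$$
\|x_j-x_j'\|\le jr(x_j')<d(x_j',S)/j,
$$

so $x_j\to0$ and $r(x_j)>0$. By the optimality condition, for large $j$ the convex hull of $\{\nabla\gamma_i(x_j)\mid\gamma_i(x_j)=r(x_j)\}$ contains a vector of norm at most $1/j$.

Along a subsequence this index set is constant, and $0$ lies in the convex hull of the corresponding gradients at $0$. Take a minimal subset with the latter property and number it $1,\dots,d+1$, where $d\ge0$. Then

$$
\sum_{i=1}^{d+1}\lambda_i\nabla\gamma_i(0)=0,\qquad\lambda_i>0,\qquad\sum_i\lambda_i=1,\qquad\gamma_i(x_j)=r(x_j)\quad(i\le d+1).
$$

In the convex case, $G:=\sum\lambda_i\gamma_i$ has the required properties.

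In general, $\nabla\gamma_1(0),\dots,\nabla\gamma_d(0)$ are linearly independent, since a linear relation among them could be used to reduce the support of $\lambda$. Complete $y=(\gamma_1,\dots,\gamma_d)$ to $C^2$ coordinates $(y,w)$ centered at $0$, and write $\gamma_{d+1}=\phi(y,w)$. Then $\nabla_w\phi(0)=0$ and $\partial\phi/\partial y_i(0)=-\lambda_i/\lambda_{d+1}<0$. Thus $\phi$ decreases in each $y_i$ near $0$.

Define $G:=\phi(0,w)$, so that $\nabla G(0)=0$. On $S$ we have $y\le0$, hence $G\le\phi(y,w)\le0$. At $x_j$ we have $y\ge0$, hence $G\ge\phi(y,w)=r(x_j)$. ∎

The main step is to move the points $x_j$ to a position that $C^2$ objectives can detect.

**Lemma 8.** *In the situation of Lemma 7, put $H:=\nabla^2G(0)$. There is a sequence $x_j\to0$ with*

$$
G(x_j)>0,\qquad r(x_j)=O(G(x_j)),\qquad x_j/t_j\to u,\qquad\text{where }t_j=\|x_j\|, \tag{7}
$$

*for which one of the following holds:*

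(a) *$\langle Hu,u\rangle>0$;*

(b) *$\langle Hu,u\rangle=0$ and $\langle Hu,x_j\rangle=O(t_j^2)$.*

*Proof.* Call a null sequence *admissible* if it satisfies (7) and, for each $i$, either $\gamma_i(x_j)=O(t_j^2)$ or $\gamma_i(x_j)/t_j^2\to-\infty$. Let $I$ be the set of indices of the first kind. Since $G(x)=O(\|x\|^2)$, every null sequence with the first two properties in (7) has an admissible subsequence. In particular, admissible sequences exist. They all satisfy $\langle Hu,u\rangle\ge0$.

Suppose that none of them satisfies (a), and choose one for which $I$ has the largest cardinality. We claim that

$$
Hu\in\operatorname{span}\{\nabla\gamma_i(0)\mid i\in I\}. \tag{8}
$$

This implies (b), because $\langle\nabla\gamma_i(0),x_j\rangle=\gamma_i(x_j)+O(t_j^2)=O(t_j^2)$ for $i\in I$.

If (8) fails, there is a unit vector $v$, orthogonal to $\nabla\gamma_i(0)$ for all $i\in I$, with $\langle Hu,v\rangle>0$. Fix $\eta\in(0,1/2)$ and $\kappa>0$ such that $\langle H(u+\alpha v),v\rangle\ge2\kappa$ for $0\le\alpha\le\eta$. For large $j$, on the segment $x_j+[0,\eta t_j]v$ we have

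$$
\langle\nabla G,v\rangle\ge\kappa t_j,\qquad|\langle\nabla\gamma_i,v\rangle|\le Ct_j\quad(i\in I).
$$

The functions $\gamma_i$ with $i\notin I$ are negative at $x_j$. Follow the segment from $x_j$ until one of them vanishes or the segment ends. Call the point reached $y_j=x_j+\alpha_jv$. Then $t_j/2\le\|y_j\|\le3t_j/2$, and

$$
G(y_j)\ge G(x_j)+\kappa t_j\alpha_j,\qquad r(y_j)\le r(x_j)+Ct_j\alpha_j,\qquad\gamma_i(y_j)=O(t_j^2)\quad(i\in I).
$$

Hence $r(y_j)=O(G(y_j))$. Every subsequence of $(y_j)$ therefore has an admissible subsequence whose index set contains $I$.

If $\alpha_j=\eta t_j$ infinitely often, then $G(y_j)\ge\kappa\eta t_j^2$ for these $j$. This gives an admissible sequence satisfying (a), which was excluded. Otherwise, some fixed $i\notin I$ satisfies $\gamma_i(y_j)=0$ infinitely often. This contradicts the maximality of $I$ and proves (8). ∎

*Proof of Theorem 6.* An error bound at $\hat x$ is also an error bound at all nearby feasible points. Thus (i)⇒(ii) follows from Proposition 2. The implications (ii)⇒(iii)⇒(iv) are immediate.

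(iii)⇒(i). Suppose that (i) fails, and take $G$, $H$, $x_j$ and $u$ from Lemmas 7 and 8. We construct a $C^2$ map $f:\mathbb R^n\to\mathbb R^n$ that satisfies (4) and such that $G>0$ on $\{f<0\}$ near $0$. By (6), the origin is then a local weak efficient solution, and (iii) fails.

*Case (a).* Choose a simplicial cone $\{x\mid\langle c_i,x\rangle\le0,\ i=1,\dots,n\}$ with $u$ in its interior, so narrow that $\langle Hx,x\rangle$ is positive at all its nonzero points. Then $G>0$ at its nonzero points near $0$. For $f_i:=\langle c_i,\cdot\rangle$, the numbers $-f_i(x_j)$ are bounded below by a positive multiple of $t_j$, while $r(x_j)=O(t_j^2)$. So (4) holds.

*Case (b).* Since $Hu\perp u$, we may choose orthonormal coordinates $x=(s,z)\in\mathbb R\times\mathbb R^{n-1}$ in which $u=(1,0)$ and $Hu=(0,\beta e_1)$ with $\beta\ge0$. If $n=1$, all terms involving $z$ are absent. Write $x_j=(s_j,z_j)$.

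If $\beta>0$, the first coordinate $z_{j,1}$ of $z_j$ is $O(t_j^2)$. Pass to a subsequence with $z_{j,1}/s_j^2\to\zeta$, and replace the coordinate $z_1$ by $z_1-\zeta s^2$. This polynomial diffeomorphism has the identity as its derivative at $0$. Since $\nabla G(0)=0$, it changes neither $H$ nor $u$. We may therefore assume that

$$
z_{j,1}=o(t_j^2)\quad\text{if }\beta>0. \tag{9}
$$

Pass to a subsequence with $t_{j+1}\le t_j/3$. Choose $\theta=\theta_j\to0$ such that

$$
t\le\theta^3,\qquad\|z_j\|\le\theta^3t,\qquad\|\nabla^2G-H\|\le\theta^3\ \text{ on }\mathbb B(0,2t).
$$

Put $\Gamma(s):=G(s,z_j)$, $G_j:=G(x_j)$ and $\Delta:=z-z_j$. Taylor's formula and $\langle Hu,u\rangle=0$ give, on $B_j'$,

$$
\Gamma=O(\theta^3t^2),\qquad\Gamma'=O(\theta^3t),\qquad\Gamma''=O(\theta^3). \tag{10}
$$

Also $\nabla_zG(s,z)=\beta se_1+O(\theta^3t+\|\Delta\|)$. Integrating in $z$ yields

$$
G(s,z)\ge\Gamma(s)+\beta s\Delta_1-C(\theta^3t+\|\Delta\|)\|\Delta\|\quad\text{on }B_j. \tag{11}
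$$

Define

$$
\ell:=\frac{G_j}{8n\theta t},\qquad\mu:=\theta^{-1/2}G_j.
$$

By (10) and $t\le\theta^3$, we have $\ell=o(t)$, $\mu=o(t^2)$, $\mu\ll\ell$ and $t\mu\ll G_j\ll\mu$. On $B_j'$ consider the $n$ functions

$$
\psi_0:=\theta^{-1/2}\Big(\Gamma(s)-\tfrac12G_j-\theta t\sum_{i=1}^{n-1}\Delta_i\Big),\qquad\psi_i:=\theta^{1/2}t(\Delta_i+\ell)\quad(1\le i\le n-1),
$$

except that $\psi_1:=\Delta_1+\mu$ if $\beta>0$.

These sequences are negligible, apart from the exceptional $\psi_1$. By (9), the exceptional $\psi_1$ is the fixed function $z_1$ plus a negligible sequence of constants. Apply Lemma 4(ii) to $\psi_0$ and Lemma 4(i) to the other negligible sequences. After a change of sign we obtain a $C^2$ map $f:\mathbb R^n\to\mathbb R^n$ with $f(0)=0$ and two properties:

- The components of $-f(x_j)$ are the numbers $\psi_i(x_j)$.
- Each point of $\{f<0\}$ lies in some $B_j$ and makes all $\psi_i$ positive.

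Since $\psi_i(x_j)\ge\mu/(8n)\gg G_j$ and $r(x_j)=O(G_j)$, condition (4) holds.

Now let $x=(s,z)\in B_j$ make all $\psi_i$ positive, with $j$ large. Then $\Delta_i>-\ell$ for all $i$, so $\|\Delta\|_1\le\sum_i\Delta_i+2n\ell$. Together with $\psi_0>0$, this gives

$$
\theta t\|\Delta\|_1<\Gamma(s)-\tfrac14G_j. \tag{12}
$$

By (10) and (12), $\|\Delta\|=O(\theta^2t)$. The last term of (11) is therefore at most $\theta t\|\Delta\|_1$ in absolute value. Using (12) again, and $\Delta_1>-\mu$ when $\beta>0$, we obtain

$$
G(x)>\tfrac14G_j+\beta s\Delta_1\ge\tfrac14G_j-Ct\mu>0.
$$

This completes the proof of (iii)⇒(i).

(iv)⇒(i) *in the convex case.* Suppose that (iv) holds and (i) fails. Take a convex $G$ and points $x_j$ from Lemma 7, and let $H=\nabla^2G(0)$. Then $G\ge0$, and $G$ vanishes on the segment from $0$ to any feasible point near $0$. Since $H$ is positive semidefinite, $S\subset\ker H$ near $0$.

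The components of $\pm Hx$ thus vanish on $S$ near $0$. Applying (iv) to them gives $\|Hx_j\|=O(r(x_j))$. Let $\Pi$ be the orthogonal projector onto $\ker H$. Then $\|x_j-\Pi x_j\|=O(r(x_j))$, and $\nabla G(0)=0$ yields $G(\Pi x_j)\ge r(x_j)/2$ for large $j$.

The function $G\circ\Pi$ vanishes on $S$ near $0$, and its value, gradient and Hessian vanish at $0$. Along a subsequence, $M_j\,G\circ\Pi$ is therefore negligible for suitable $M_j\to\infty$. The function $f=-\tilde\varphi$ from Lemma 4(ii) is nonnegative on $S$ near $0$ and satisfies $f(x_j)\le-M_jr(x_j)/2$. This contradicts (iv). ∎

Each objective up to the $n$th imposes a new restriction on the constraints.

**Theorem 9.** *Let $1\le p<n$. The single constraint*

$$
g(x)=x_1^2-x_2^2-\dots-x_{p+1}^2\le0
$$

*in $\mathbb R^n$ is $p$-calm but not $(p+1)$-calm with order 1 at $0$. In particular, for $n\ge2$, the number $n$ in Theorem 6(iii) cannot be replaced by $n-1$.*

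*Proof.* Write $w=(x_2,\dots,x_{p+1})$. Let $f$ be $C^2$ with $p$ components and have $0$ as a local weak efficient solution. Given an infeasible $x$ near $0$, fix all coordinates except $w$. The sphere $\|w\|=|x_1|$ in $\mathbb R^p$ consists of feasible points near $0$. Lemma 5 gives $\max_if_i(x)\ge-Lg(x)$ with $L$ independent of $x$, which is (3).

Next take $v_0,\dots,v_p\in\mathbb R^p$ as in (5), and put $f_i(x):=\langle v_i,w\rangle-x_1$. On $\{f<0\}$ we have $x_1>\|w\|$, so this set is infeasible. At $x=(t,0,\dots,0)$ all $p+1$ objectives equal $-t$, while $g(x)=t^2$. Thus calmness fails. ∎

### 3.2. General Equilibrium Constraints

We now drop (A) and allow any order $\sigma>0$.

**Definition 10.** Let $x_j\to0$ and $\tau_j>0$. An orthonormal system $U=(u_1,\dots,u_k)$, $k\ge1$, is a *$\tau$-flag* of $(x_j)$ if the numbers $a_l:=\langle u_l,x_j\rangle$ are positive for large $j$ and

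$$
a_1\gg a_2\gg\dots\gg a_k\gg\tau_j,\qquad Px_j=O(\tau_j),
$$

where $P$ is the orthogonal projector onto $U^\perp$. For $K\ge1$, write $\xi_l:=\langle u_l,x\rangle$ and define

$$
\mathcal C(U,K):=\big\{x\mid\xi_l>K\xi_{l+1}\ (1\le l<k),\ \ \xi_k>K(\|Px\|+\|x\|^2)\big\}.
$$

If $\tau_j\ll\|x_j\|$, some subsequence has a $\tau$-flag. Indeed, let $u_1$ be a limiting direction of $x_j$, and project $x_j$ onto $u_1^\perp$. Stop if the projections are $O(\tau_j)$ along a subsequence, and otherwise repeat the step with the projections.

**Definition 11.** The constraint system has a *flag error bound with order $\sigma$* at $0$ if the following holds. Let $x_j\in\Theta\setminus S$ tend to $0$, and put

$$
t_j=\|x_j\|,\qquad\rho_j=R(x_j)^\sigma,\qquad\tau_j=\max\{\rho_j,t_j^2\}.
$$

If $U$ is a $\tau$-flag of $(x_j)$ and $K\ge1$, then there are points $\tilde x_j\in S\cap\mathcal C(U,K)$, $\tilde x_j\to0$, such that

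$$
\liminf_{j\to\infty}\ \frac1{\rho_j}\min\big\{t_j^2,\ \|P(\tilde x_j-x_j)\|+t_j\|\tilde x_j-x_j\|\big\}<\infty. \tag{13}
$$

When $\rho_j\ge t_j^2$, this only asks that feasible points approach $0$ within each $\mathcal C(U,K)$. For $k=1$ it says that $u_1$ is tangent to $S$. When $\rho_j\ll t_j^2$, it asks for a correction of size $O(\rho_j)$ orthogonal to the flag, but it allows a correction of size $O(\rho_j/t_j)$ along the flag.

**Theorem 12.** *For every constraint system (1), every feasible point $\hat x$ and every $\sigma>0$, the following assertions are equivalent.*

(i) *The system has a flag error bound with order $\sigma$ at $\hat x$.*

(ii) *The system is $p$-calm with order $\sigma$ at $\hat x$ for every $p$.*

(iii) *The system is $(n+1)$-calm with order $\sigma$ at $\hat x$.*

*Proof.* (i)⇒(ii). Suppose that $f$ is $C^2$, that $0$ is a local weak efficient solution, and that (4) holds. Put $\delta:=\min_i(-f_i(x_j))$. Then $\rho\ll\delta=O(t)$, so $\tau\ll t$, and we may assume that $(x_j)$ has a $\tau$-flag $U$. Let $c_i:=\nabla f_i(0)$.

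Suppose that $c_i\notin U^\perp$, and let $l$ be the first index with $\langle c_i,u_l\rangle\ne0$. Then $f_i(x_j)=\langle c_i,u_l\rangle a_l+o(a_l)$, so $\langle c_i,u_l\rangle<0$. On $\mathcal C(U,K)$ near $0$ we have

$$
f_i(x)=\langle c_i,u_l\rangle\xi_l+O(\xi_l/K),
$$

with a constant independent of $K$. Fix $K$ so large that all such $f_i$ are negative there, and take $\tilde x_j$ from Definition 11. If no $c_i$ lies in $U^\perp$, these points contradict weak efficiency.

Otherwise some $c_i$ lies in $U^\perp$, and then $\delta\le|f_i(x_j)|=O(\tau)$. Since $\rho\ll\delta$, this forces $\rho\ll t^2$. By (13), along a subsequence,

$$
\|P(\tilde x_j-x_j)\|+t\|\tilde x_j-x_j\|=O(\rho).
$$

In particular, $\|\tilde x_j-x_j\|=o(t)$. For every $i$ with $c_i\in U^\perp$, it follows that

$$
f_i(\tilde x_j)=f_i(x_j)+\langle c_i,P(\tilde x_j-x_j)\rangle+O(t\|\tilde x_j-x_j\|)\le-\delta+O(\rho)<0.
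$$

Thus $\tilde x_j\in S\cap\{f<0\}$, again a contradiction.

(ii)⇒(iii) is trivial.

(iii)⇒(i). Suppose that Definition 11 fails for $(x_j)$, $U$ and $K$. Write $\mathcal C=\mathcal C(U,K)$.

*Case 1: $0$ is not in the closure of $S\cap\mathcal C$.* Take $v_0,\dots,v_{n-k}\in U^\perp$ as in (5). Let $f$ consist of the $n$ functions

$$
K\xi_{l+1}-\xi_l\quad(1\le l<k),\qquad K\big(\langle v_i,Px\rangle+\|x\|^2\big)-\xi_k\quad(0\le i\le n-k).
$$

Then $\{f<0\}\subset\mathcal C$, so $0$ is a local weak efficient solution. For large $j$, all components of $f(x_j)$ are at most $-a_k/2$, and $a_k\gg\rho$. Hence the system is not even $n$-calm.

*Case 2: $0$ is in the closure of $S\cap\mathcal C$.* Then (13) fails for every null sequence in $S\cap\mathcal C$, and such sequences exist. It follows that $\rho\ll t^2$, so $\tau=t^2$ for large $j$. Put

$$
D_j:=\inf_{x\in S\cap\mathcal C}\big(\|P(x-x_j)\|+t\|x-x_j\|\big).
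$$

Letting $x\to0$ shows that $D_j=O(t^2)$. Points attaining the infimum up to $\rho_j$ therefore tend to $0$, and the failure of (13) gives $\rho\ll D_j$. Set $\delta:=(\rho D_j)^{1/2}$ and $\kappa:=(\rho/\delta)^{1/2}$, so that

$$
\rho\ll\kappa\delta\ll\delta\ll D_j=O(t^2).
$$

Pass to a subsequence along which $t_{j+1}\le t_j/3$ and $Px_j/t^2\to\zeta$. We may also assume that, for some $\nu\in\{1,\dots,k\}$,

$$
a_l\gg\delta/t\quad(l\le\nu),\qquad a_l=O(\delta/t)\quad(l>\nu).
$$

Here $\nu\ge1$ because $a_1/t\to1$.

Let $w(x):=Px-\|x\|^2\zeta$, with coordinates $w_1,\dots,w_{n-k}$ in an orthonormal basis of $U^\perp$. Then $w(x_j)=o(t^2)$. Write $\Delta\xi_l=\xi_l-a_l$ and $\Delta w_i=w_i(x)-w_i(x_j)$. On $B_j'$ define the $n+1$ functions

$$
\begin{aligned}
\psi_0&:=\kappa\delta-\kappa t\sum_{l=1}^k\Delta\xi_l-\sum_{i=1}^{n-k}\Delta w_i,\\
\psi_l&:=\kappa(t\Delta\xi_l+\delta)&&(1\le l\le\nu),\\
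\psi_l&:=\xi_l-K\xi_{l+1}&&(\nu<l<k),\\
\psi_k&:=\xi_k-K(\|\zeta\|+2)\|x\|^2&&(\text{if }k>\nu),\\
\psi_{k+i}&:=\Delta w_i+\kappa\delta&&(1\le i\le n-k).
\end{aligned}
$$

Each is a fixed polynomial vanishing at $0$ plus a negligible sequence, and $\psi_1$ is itself negligible. Apply Lemma 4(ii) to $\psi_1$ and Lemma 4(i) to the other negligible parts, and change signs. We obtain a $C^2$ map $f:\mathbb R^n\to\mathbb R^{n+1}$ with $f(0)=0$ such that each point of $\{f<0\}$ lies in some $B_j$ and makes all $\psi_i$ positive. For large $j$, the components of $-f(x_j)$ are at least $\kappa\delta\gg\rho$. So (4) holds.

It remains to show that a point $x\in B_j$ with all $\psi_i(x)>0$ is infeasible when $j$ is large.

For $l>\nu$ we have $\xi_l>0$, hence $t\Delta\xi_l\ge-C\delta$. Together with the inequalities $\psi_l>0$ for $l\le\nu$ and $\psi_{k+i}>0$, this bounds all the numbers $\kappa t\Delta\xi_l$ and $\Delta w_i$ below by $-C\kappa\delta$. Their sum is less than $\kappa\delta$, because $\psi_0>0$. Hence each of them is $O(\kappa\delta)$. Since

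$$
P(x-x_j)=w(x)-w(x_j)+O(t\|x-x_j\|),
$$

we obtain first $\|x-x_j\|=O(\delta/t)$ and then

$$
\|P(x-x_j)\|+t\|x-x_j\|=O(\delta)\ll D_j. \tag{14}
$$

Moreover, $w(x)=o(t^2)$, so $\|Px\|\le(\|\zeta\|+1)\|x\|^2$. The inequalities defining $\mathcal C$ therefore follow from $\psi_l>0$ when $l>\nu$. When $l\le\nu$, they hold because $\xi_l=(1+o(1))a_l$ dominates both $t^2$ and, if $l<k$, the number $\xi_{l+1}=a_{l+1}+O(\delta/t)$.

Thus $x\in\mathcal C$. By (14) and the definition of $D_j$, we have $x\notin S$. So $0$ is a local weak efficient solution, and (iii) fails. ∎

Theorem 12 and Proposition 2 give the following constraint qualification.

**Corollary 13.** *Suppose that the constraint system has a flag error bound with order 1 at $\hat x$. If $f$ is $C^2$ and $\hat x$ is a local weak efficient solution, then $\hat x$ is M-stationary.*

**Example 14** ($n+1$ is optimal in Theorem 12). In $\mathbb R^n$, let $x_j=2^{-j}e_1$ and $d_j=8^{-j}$ for $j\ge1$, and put

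$$
\phi(x):=\sum_j\big(d_j^2-\|x-x_j\|^2\big)_+.
$$

Consider the single constraint $0\in Q(x):=[\phi(x),\infty)$. Since $\phi$ is Lipschitz, $R$ is comparable to $\phi$. The infeasible set is the union of the balls $\mathbb B(x_j,d_j)$, whose closures are disjoint. Applying Lemma 5 to each ball shows that the system is $n$-calm with order 1 at $0$.

On the other hand, $(x_j)$ has the flag $(e_1)$ and $\rho_j=O(64^{-j})$, while the minimum in (13) is at least $t_jd_j=16^{-j}$. So the system is not $(n+1)$-calm with order 1.

**Example 15** (Theorem 6 needs $C^2$ constraints and order 1). For $b\ge2$, consider the constraint $g(x)=|x|^b\sin\ln|x|\le0$ in $\mathbb R$, with $g(0)=0$. Let $x$ be infeasible, $t=|x|$ and $\vartheta=\sin\ln t\in(0,1]$. The zero $\tilde x$ of $g$ that has the sign of $x$ and is nearest on the logarithmic scale satisfies

$$
t|\tilde x-x|\le Ct^2\vartheta\le Cg(x)^{2/b}.
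$$

Here $P=0$, and $\tilde x\in\mathcal C(U,K)$ for small $t$. Hence the system has a flag error bound with order $2/b$, and it is $p$-calm with this order for all $p$. The points with $\vartheta=1$ rule out an error bound with any order greater than $1/b$.

For $b=2$, this shows that Theorem 6 fails for $C^{1,1}$ constraints. For $b=3$, it shows that the equivalence fails for $C^2$ constraints with order $2/3$.

**Remark 16.** (i) Definition 3 is unchanged if weak efficiency is replaced by efficiency. Given $f$ and $(x_j)$ satisfying (4), add to every component a smooth function that vanishes at $0$, is positive elsewhere, and is at most $R(x_j)^\sigma$ at $x_j$. Then $0$ becomes a local efficient solution, and (4) persists.

(ii) Under (A), several objectives are needed only because of their smoothness. If the error bound with order 1 fails and $0<\alpha<1$, then by (6) the single $C^{1,\alpha}$ objective $-\|x\|^{\alpha-1}G(x)$ has a local minimum on $S$ at $0$ and is not calm with order 1.

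(iii) The objectives constructed in Theorem 6 are $C^2$. We do not know whether they can always be taken $C^\infty$ when the constraints are $C^\infty$.

## 4. Applications

We now show that the flag error bound is strictly weaker than the error bound for two standard classes of constraints, even with polynomial data. For $x\in\mathbb R^3$, put

$$
A(x):=x_1x_3-x_2^2,\qquad\phi(x):=(x_2^4-x_1^5)(2x_1^5-x_2^4),\qquad B(x):=\phi(x)-A(x),
$$

and let $Z:=\{x\mid\phi(x)>0,\ 0\le A(x)\le\phi(x)\}$.

**Lemma 17.** *Let $F\in C^2(\mathbb R^3)$ with $F(0)=0$. There is a constant $C$ such that, whenever $x,\tilde x\in Z$ are near $0$, have the same first two coordinates, and $F(\tilde x)\ge0$, one has*

$$
F(x)\ge-C|A(x)-A(\tilde x)|.
$$

*Proof.* On $Z$ we have $x_1>0$, $x_1^5<x_2^4<2x_1^5$ and $0\le A\le x_1^{10}/4$. Thus, near $0$, $|x_2|$ is comparable to $x_1^{5/4}$, and $x_3=(x_2^2+A)/x_1$ is positive and comparable to $x_1^{3/2}$. Consequently, $x_1\gg|x_2|\gg x_3\gg\|x\|^2$ as $x\to0$ in $Z$.

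If $\nabla F(0)\ne0$, the first nonzero term of $\langle\nabla F(0),x\rangle$ determines the sign of $F$. So $F(x)$ and $F(\tilde x)$ are both positive. If $\nabla F(0)=0$, then $\partial F/\partial x_3=O(x_1)$ on the segment $[x,\tilde x]$, while $\partial A/\partial x_3=x_1$. The estimate follows. ∎

In both applications we use points $x^j\to0$ of $Z$ with $x_2^4=\frac32x_1^5$ and $A=B=\phi/2$. Since $A$ and $B$ have zero gradient at $0$, they are Lipschitz with constant $O(\|x^j\|)$ on $\mathbb B(0,3\|x^j\|)$. Hence

$$
d\big(x^j,\{x\mid\min\{A(x),B(x)\}\le0\}\big)\gg\phi(x^j). \tag{15}
$$

### 4.1. Complementarity Constraints

Consider the following system in $(x,y)\in\mathbb R^3\times\mathbb R$:

$$
y\le0,\qquad0\le A(x)-y\ \perp\ B(x)-y\ge0. \tag{16}
$$

It has the form (1), with $Q$ constant and equal to the negative of the complementarity set.

**Theorem 18.** *At the origin, system (16) is $p$-calm with order 1 for every $p$, but it has no local error bound with order 1.*

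*Proof.* Put $\mu(x):=\min\{A(x),B(x)\}$. The residual is comparable to $\tilde R:=y_++|\mu(x)-y|$, and $S=\{(x,\mu(x))\mid\mu(x)\le0\}$. At $(x^j,0)$ we have $\tilde R=\phi(x^j)/2$, so (15) rules out the error bound.

Let $f$ be $C^2$ and have $0$ as a local weak efficient solution, and let $(x,y)$ be near $0$. If $\mu(x)\le0$, the feasible point $(x,\mu(x))$ lies within distance $\tilde R$ of $(x,y)$, and (3) follows.

If $\mu(x)>0$, then $x\in Z$, $\mu(x)\le\tilde R$ and $|y|\le\tilde R$. Changing only $x_3$, we find $\tilde x\in Z$ with $\mu(\tilde x)=0$ and $|A(\tilde x)-A(x)|=\mu(x)$. The point $(\tilde x,0)$ is feasible and near $0$, so $f_i(\tilde x,0)\ge0$ for some $i$. Lemma 17 gives $f_i(x,0)\ge-C\tilde R$. Since $|y|\le\tilde R$, inequality (3) follows. ∎

### 4.2. Semidefinite Constraints

Convex polyhedrality in (A) cannot be replaced by convexity. Consider the system

$$
\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix}\succeq0,\qquad B(x)\le0. \tag{17}
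$$

It has the form (1), with $Q$ constant and equal to the cone of negative semidefinite matrices.

**Theorem 19.** *At the origin, system (17) is $p$-calm with order 1 for every $p$, but it has no local error bound with order 1.*

*Proof.* The points $x^j$ satisfy the matrix inequality, and $R(x^j)=\phi(x^j)/2$. So (15) rules out the error bound.

Let $f$ be $C^2$ and have $0$ as a local weak efficient solution. Projecting onto the semidefinite cone changes $x$, $f(x)$ and $B(x)$ by $O(R(x))$. It therefore suffices to prove (3) at points $x$ near $0$ that satisfy the matrix inequality and have $B(x)>0$.

Such points satisfy $0\le A(x)<\phi(x)$, so they lie in $Z$. Increasing $x_3$ gives $\tilde x\in Z$ with $A(\tilde x)=\phi(x)$. This point is feasible and near $0$, and $|A(\tilde x)-A(x)|=B(x)$. Some $i$ satisfies $f_i(\tilde x)\ge0$, and Lemma 17 yields $f_i(x)\ge-CB(x)$. ∎

By Theorem 12, both (16) and (17) have a flag error bound with order 1. Corollary 13 thus applies to them, although the error bound hypothesis of [4, Corollary 16] fails.

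## References

[1] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[2] J. V. Burke, "Calmness and exact penalization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 493–497, 1991.

[3] M. L. Flegel and C. Kanzow, "On M-stationary points for mathematical programs with equilibrium constraints," *Journal of Mathematical Analysis and Applications*, vol. 310, pp. 286–302, 2005.

[4] S. Zhu and S. Li, "Exact penalization and necessary optimality conditions for multiobjective optimization problems with equilibrium constraints," *Abstract and Applied Analysis*, vol. 2014, Article ID 630547, 2014.

[5] F. J. Gould and J. W. Tolle, "A necessary and sufficient qualification for constrained optimization," *SIAM Journal on Applied Mathematics*, vol. 20, pp. 164–172, 1971.

[6] G. Haeser and A. Ramos, "Constraint qualifications for Karush–Kuhn–Tucker conditions in multiobjective optimization," *Journal of Optimization Theory and Applications*, vol. 187, pp. 469–487, 2020.

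[7] O. Stein and M. Volk, "Generalized polarity and weakest constraint qualifications in multiobjective optimization," *Journal of Optimization Theory and Applications*, 2023, doi:10.1007/s10957-023-02256-7.

[8] M. V. Dolgopolik, "A unifying theory of exactness of linear penalty functions," *Optimization*, vol. 65, pp. 1167–1202, 2016.

[9] W. Li, "Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities," *SIAM Journal on Optimization*, vol. 7, pp. 966–978, 1997.

[10] A. D. Ioffe, "Regular points of Lipschitz functions," *Transactions of the American Mathematical Society*, vol. 251, pp. 61–69, 1979.

[11] L. Minchenko and A. Tarakanov, "On error bounds for quasinormal programs," *Journal of Optimization Theory and Applications*, vol. 148, pp. 571–579, 2011.

[12] M. H. Li, K. W. Meng, and X. Q. Yang, "On error bound moduli for locally Lipschitz and regular functions," *Mathematical Programming*, vol. 171, pp. 463–487, 2018.

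[13] L. M. Cabrer and D. Mundici, "Severi–Bouligand tangents, Frenet frames and Riesz spaces," *Advances in Applied Mathematics*, vol. 64, pp. 1–20, 2015.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.
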